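\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RCV}{\widehat{R}_{CV}}
\newcommand{\Rn}{\widetilde{R}_{n}}
\newenvironment{proof}{\par\noindent{\bfseries Proof.} }{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Sharp concentration inequalities of the cross-validation estimate for $L_1$-stable predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Bennett-type inequality for the cross-validation estimate of the generalization error. The learning algorithm is only assumed to be stable for the $L_1$ distance, with high probability. Unlike uniform stability, this assumption is meaningful for the misclassification loss. Every procedure with a fixed test size is covered. For symmetric procedures and surely stable algorithms, a lower bound matches our upper bounds up to absolute constants in the exponent.

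For an algorithm with stability factor $\lambda\ge1$, the accuracy at confidence $1-e^{-x}$ improves from the order $(\lambda x/n)^{1/3}$ given by Cornec's theorem to the optimal order $(\lambda x/n)^{1/2}$. It is reached with test sets of size $\sqrt{nx/\lambda}$. At high confidence, no other order of the test size reaches it. In particular, leave-one-out does not.
\end{abstract}

\section{Introduction and motivation}

In classification and regression, a learning algorithm $\Phi$ receives a sample $\mathcal D_n$ of $n$ independent copies of a pair $(X,Y)$ and returns a predictor. Given a loss $L$ with values in $[0,1]$, this predictor is judged by its generalization error $\Rn=\E[L(Y,\Phi(X,\mathcal D_n))\mid\mathcal D_n]$. The usual estimate of $\Rn$ is cross-validation. One sets aside $m=np_n$ observations, trains on the others, measures the loss on those set aside, and averages over several splits. How close is the resulting estimate $\RCV$ to $\Rn$ at a prescribed confidence, and which $m$ should be used?

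\bigskip

\noindent Stability answers such questions without reference to the complexity of a class of predictors. Its oldest form measures the effect of one observation in the $L_1$ distance $d_1$ of the data distribution. It yields second moment bounds for leave-one-out \cite{RW78,DW79,BE02}. Second moments of $k$-fold cross-validation are studied under related conditions in \cite{KLVV13,BBJM20,NUW25,ZRM26}. The tail bounds that follow from them are polynomial.

\bigskip

\noindent Exponential bounds are well understood for the uniform distance $d_\infty$. After \cite{BE02,FV18,FV19,BKZ20}, the optimal bound on the generalization gap was obtained in \cite{NN26a}, with lower bounds in \cite{D26,NN26b}. Uniform stability with high probability is treated in \cite{K02,KN02}. For the misclassification loss, however, two different classifiers are at uniform distance $1$. The exponential bounds of \cite{CG16,AS17,AS19} use instead the high moments of the change of the loss at test points. Stability for $d_1$ controls these poorly: for the same loss, a change of $L_1$ norm $\beta$ has $L_q$ norm $\beta^{1/q}$.

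\bigskip

\noindent The closest result to ours is the main theorem of Cornec \cite{C10}. Suppose that deleting a fraction $p_n$ of the sample moves the loss function by at most $\lambda(2p_n)^\alpha$, for all the splits used, except with probability $\delta_{n,p_n}$. Then every symmetric procedure satisfies
\begin{equation}\label{eq:cornec}
\Pr\big(|\RCV-\Rn|\ge\varepsilon+\lambda(2p_n)^\alpha\big)\le2\exp(-2np_n\varepsilon^2)+\delta_{n,p_n}.
\end{equation}
The exponent is that of a single test set, so it shows no benefit from averaging over splits. Cornec obtains such a benefit only for $d_\infty$. To our knowledge, (\ref{eq:cornec}) has remained the best general exponential bound under stability for $d_1$ alone. Table \ref{tab} shows the gap that we close.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lll}\hline
Method & Test size & Accuracy\\\hline\hline
second moment \cite{RW78,DW79,BE02} & $1$ & $(e^{x}/n)^{1/2}$\\
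Cornec \cite{C10} & $n^{2/3}x^{1/3}$ & $(x/n)^{1/3}$\\
this paper & $n^{1/2}x^{1/2}$ & $(x/n)^{1/2}$, optimal\\\hline
\end{tabular}
\end{center}
\caption{Order of $|\RCV-\Rn|$ at confidence $1-e^{-x}$, when deleting an observation moves the loss function by at most $1/n$ in $d_1$.}\label{tab}
\end{table}

\noindent Our \textbf{main result} is Theorem \ref{th:main}. It uses the weakest of the stability notions of \cite{C10}, for the distance $d_1$. For $\alpha=1$, $p_n\le1/2$ and a symmetric procedure, it reads
\begin{multline}\label{eq:intro}
\Pr\big(|\RCV-\Rn|\ge\varepsilon+2\lambda p_n\big)\\
\le2\exp\Big(-\frac{n}{1000}\min\Big\{\varepsilon^2,\ p_n\varepsilon\ln\Big(1+\frac{\varepsilon}{8\lambda p_n}\Big)\Big\}\Big)
+\frac{128\,n\,\delta_{N,1/N}+8\,\delta_{n,p_n}}{\varepsilon},
\end{multline}
where $N=n-m$. Up to an absolute constant, this exponent is at least that of (\ref{eq:cornec}) divided by the small quantity $p_n+\lambda p_n+\varepsilon$. Theorem \ref{th:holder} gives the corresponding gain for $\alpha<1$. Theorem \ref{th:lower} determines the order of the best possible exponent, and Corollaries \ref{cor:rule} and \ref{cor:nec} identify the best test size.

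The numerical constants are not optimized. The last term of (\ref{eq:intro}) vanishes under sure stability, and it is negligible for the exponentially small failure probabilities considered in \cite{C10}. We do not claim that its polynomial factor is optimal.

\bigskip

\noindent The proof borrows several ideas. We condition on the tail event, as in Marton's method \cite{M86}. Reduction to smaller blocks and decomposition over dyadic scales were brought to stability by \cite{FV19,BKZ20}. Observations are tested in the order in which they are revealed, as in progressive validation \cite{BKL99}. Bounding each scale separately would cost a logarithmic factor. To avoid it, we sum the variances of all scales with a standard identity of Littlewood--Paley type for the noise semigroup. We then show that stability for $d_1$ keeps this sum small on the tail event.

\bigskip

\noindent Section 2 fixes the notation and gives examples. Section 3 contains the upper bounds, the lower bounds and the splitting rule. Elementary inequalities are collected in Section 4.

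\section{Notations and definitions}

\subsection{Cross-validation}

Let $Z_i=(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent with law $\PP$ on $\mathcal Z$. We write $Z=\mathcal D_n=(Z_1,\dots,Z_n)$ and $\PP f=\int f\,d\PP$. For $z=(x,y)$, put $\Psi(z,\mathcal D)=L(y,\Phi(x,\mathcal D))\in[0,1]$. The algorithm is deterministic and may depend on the order of the sample. All functions and suprema are assumed measurable. For $T\subset[n]$, let
\[
\psi_n=\Psi(\cdot,\mathcal D_n),\qquad\psi_{-T}=\Psi(\cdot,(Z_i)_{i\notin T}),\qquad\Rn=\PP\psi_n .
\]

\begin{definition}[Cross-validation estimate]
A procedure with test size $m=np_n$, $1\le m\le n-2$, is a law $\Q$ on the subsets $T\subset[n]$ of size $m$. With $\E_T$ the average under $\Q$,
\[
\RCV=\E_T\frac1m\sum_{i\in T}\psi_{-T}(Z_i).
\]
The weight of observation $i$ is $w_i=\Q(i\in T)/m$. The effective sample size is $n_\Q=\lfloor1/\max_iw_i\rfloor$. The procedure is symmetric if $w_i=1/n$ for all $i$.
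\end{definition}

\noindent Leave-one-out, leave-$m$-out and $k$-fold cross-validation are symmetric, so $n_\Q=n$ for them. For hold-out, $n_\Q=m$. Below, $T$ always belongs to the support of $\Q$, and $N=n-m$.

\subsection{Stability}

We use the distances
\[
d_e(f,g)=|\PP(f-g)|\ \le\ d_1(f,g)=\PP|f-g|\ \le\ d_\infty(f,g)=\sup|f-g|.
\]

\begin{definition}[Weak stability, \cite{C10}]\label{def:weak}
Let $\lambda,\alpha>0$. The algorithm is weakly stable for $d$, with parameters $\lambda$, $\alpha$ and $(\delta_{l,p})$, if the following holds. Let $\mathcal D'$ be obtained from $\mathcal D_l\sim\PP^{\otimes l}$ by deleting a fixed set of $lp$ positions, $0<p<1$. Then
\[
\Pr\big(d(\Psi(\cdot,\mathcal D_l),\Psi(\cdot,\mathcal D'))>\lambda(2p)^\alpha\big)\le\delta_{l,p}.
\]
\end{definition}

\noindent The strong, cross-validation and sure stabilities of \cite{C10} all imply this property. The next two examples are stable for $d_1$, and in general not for $d_\infty$.

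\begin{example}[Thresholded scores]
Consider the classifier $\mathrm{sign}(f_{\mathcal D})$ with the misclassification loss. Suppose that deleting a fraction $p$ of the sample moves the score $f_{\mathcal D}$ by at most $Cp$ uniformly. Then the prediction can change only where $|f_{\mathcal D}|\le Cp$. Suppose also that, for $\mathcal D_l$ outside a set of probability $\delta_l$, the law of $f_{\mathcal D_l}(X)$ has a density bounded by $C'$. Then the classifier is weakly stable for $d_1$ with $\alpha=1$, $\lambda=CC'$ and $\delta_{l,p}=\delta_l$.
\end{example}

\begin{example}[Local rules]
Divide the input space into cells of probability at most $\beta$, and run an arbitrary algorithm separately in each cell. Deleting an observation moves the loss function by at most $\beta$ in $d_1$.
\end{example}

\subsection{Further notations}

A \emph{kernel} $u$ maps the sample $Z$ to a function $u(Z)$ on $\mathcal Z$. Thus $\psi_{-T}$ is a kernel. All our kernels are bounded. We write
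\[
\|u(Z)\|=\PP|u(Z)|,\qquad D_iu=u(Z)(Z_i)-\PP u(Z).
\]
Let $u_i=\E_T[\psi_{-T}\mid i\in T]$, with $u_i=0$ if $w_i=0$. This kernel has values in $[0,1]$ and does not depend on $Z_i$. We have
\begin{equation}\label{eq:split}
\RCV-\Rn=W+\E_T\PP(\psi_{-T}-\psi_n),\qquad W=\sum_iw_iD_iu_i .
\end{equation}

Let $Z'$ be an independent copy of $Z$, and let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by $Z_j'$. Let $\tau_1,\dots,\tau_n$ be independent standard exponential variables, independent of $(Z,Z')$. Given a block $J\subset[n]$ and $s\geq0$, we obtain $Z^s$ from $Z$ by replacing $Z_j$ by $Z'_j$ for all $j\in J$ with $\tau_j\le s$. It has the same law as $Z$. Let $\mathcal E_j$ denote integration in $Z_j$, and $\mathcal E_J=\prod_{j\in J}\mathcal E_j$. The noise operator (see \cite{OD14}) is
\begin{equation}\label{eq:noise}
S_su(Z)=\E[u(Z^s)\mid Z],\qquad S_s=\prod_{j\in J}\big(e^{-s}\,\mathrm{Id}+(1-e^{-s})\mathcal E_j\big).
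\end{equation}
The dependence on $J$ is left implicit. We have $S_sS_{s'}=S_{s+s'}$, and $S_s$ is self-adjoint for integration in $(Z_j)_{j\in J}$. If $u$ does not depend on $Z_i$, neither does $S_su$.

To keep track of the failures of stability, we write
\[
V\preceq(c,\eta)\quad\text{if}\quad\E(V-c)_+\le\eta .
\]
This holds when $0\le V\le1$, $c\ge0$ and $\Pr(V>c)\le\eta$. By convexity, such relations can be added and averaged, and they pass to conditional expectations of $V$. For any event $A$ of positive probability,
\begin{equation}\label{eq:prec}
V\preceq(c,\eta)\quad\Longrightarrow\quad\E[V\mid A]\le c+\eta/\Pr(A).
\end{equation}

\section{Results for risk assessment under $L_1$ stability}

\subsection{Hypotheses $\mathcal H$}

Let $\gamma>0$ and $b,\delta,\delta'\ge0$. We say that $\mathcal H(d)$ holds if, for all $T$ and $j$,
\[
\Pr\big(d(\psi_{-T}(Z),\psi_{-T}(Z^{(j)}))>\gamma\big)\le\delta,\qquad
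\Pr\big(d_e(\psi_{-T},\psi_n)>b\big)\le\delta'.
\]
Two samples that differ in one position coincide once this position is deleted. Hence weak stability for $d$ implies $\mathcal H(d)$ with
\begin{equation}\label{eq:dict}
\gamma=2\lambda(2/N)^\alpha,\quad\delta=2\delta_{N,1/N},\quad b=\lambda(2p_n)^\alpha,\quad\delta'=\delta_{n,p_n}.
\end{equation}
If $\alpha=1$ and $p_n\le1/2$, we may take $\gamma=8\lambda/n$. The second condition in $\mathcal H(d)$ is used only through
\begin{equation}\label{eq:bias}
|\E_T\PP(\psi_{-T}-\psi_n)|\preceq(b,\delta').
\end{equation}
The loss $1-L$ satisfies the same hypotheses as $L$. It will therefore suffice to bound upper deviations and to double the result.

\subsection{Upper bounds}

We need two lemmas. In both, $x>0$ and $A$ is an event determined by $Z$ with $\Pr(A)\ge e^{-x}$. The first lemma reduces the problem to a weighted sum of variances. For a block $J$, put
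\[
F_{i,s}(Z)=\PP\big(u_i(Z)-S_su_i(Z)\big)^2 .
\]

\begin{lemma}[Decomposition over scales]\label{lem:scales}
Let $1\le r\le n_\Q$ be an integer, $t\in\{\frac12,\frac14,\frac18,\dots\}$, $0<a\le t$ and $\theta,v>0$. Suppose that $\|\psi_{-T}-S_t\psi_{-T}\|\preceq(v,\eta)$ for all $T$ and all blocks of size $r$. Put
\[
\Sigma=\max_{|J|=r}\ \max_{i\in J}\ \sum_{s=t,2t,4t,\dots;\ s<1/2}\frac as\,\E[F_{i,s}(Z^s)\mid A].
\]
Then
\[
\E[W\mid A]\le\frac{3x}{ra}+\frac a4+\frac34\Sigma+\frac{x}{m\theta}+v\,\frac{e^\theta-1-\theta}{\theta}+\frac{2\eta}{\Pr(A)}.
\]
If the assumption holds for the supremum norm, the sum of the two terms containing $\theta$ can be replaced by $2v$.
\end{lemma}

\begin{proof}
We split $W$ in two parts and bound each of them.

\medskip\noindent\textbf{1. A smooth part and a rough part.}
The numbers $rw_i$ lie in $[0,1]$ and sum to the integer $r$. The extreme points of the set of such vectors are the indicators of sets of size $r$. So there is a law on blocks $J$ of size $r$ under which $i\in J$ has probability $rw_i$. For a symmetric procedure, the uniform law will do. Let $\E_J$ be the average under this law, and set
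\[
W_1=\E_J\frac1r\sum_{i\in J}D_iS_tu_i,\qquad\rho_{T,i}=\E_J[\psi_{-T}-S_t\psi_{-T}\mid i\in J].
\]
Then $W_1=\sum_iw_iD_i\E_J[S_tu_i\mid i\in J]$. Consequently
\[
W-W_1=\sum_iw_i\,\E_T[D_i\rho_{T,i}\mid i\in T]=\E_T\frac1m\sum_{i\in T}D_i\rho_{T,i}.
\]

\medskip\noindent\textbf{2. The rough part is controlled by one test set.}
Fix $T$ and write $\rho_i=\rho_{T,i}$. These kernels do not depend on $(Z_j)_{j\in T}$, and they satisfy $|\rho_i|\le1$ and $\|\rho_i\|\preceq(v,\eta)$. Let $\rho_i'=\rho_i\,v/\max(v,\|\rho_i\|)$. Then $\PP(\rho_i')^2\le v$ and
\[
\E|D_i(\rho_i-\rho_i')|\le2\,\E(\|\rho_i\|-v)_+\le2\eta .
\]
We apply Lemma \ref{lem:seq} of the appendix to the kernels $\theta\rho_i'$, $i\in T$, and use (\ref{eq:mgf}). This gives
\[
\E\Big[\frac1m\sum_{i\in T}D_i\rho_i\Bigm|A\Big]\le\frac x{m\theta}+v\,\frac{e^\theta-1-\theta}\theta+\frac{2\eta}{\Pr(A)}.
\]
For the supremum norm, we use instead $|D_i\rho_i|\le2\sup|\rho_i|$ and (\ref{eq:prec}).

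\medskip\noindent\textbf{3. The smooth part is controlled by one martingale.}
Fix $J$, and let $s$ run over $t,2t,4t,\dots,1/2$. Put $\varphi_{i,s}=u_i-S_su_i$ for $s<1/2$, and $\varphi_{i,1/2}=u_i$. By the semigroup property,
\[
S_tu_i=\sum_sS_s\varphi_{i,s}.
\]
By convexity of the exponential, $\Pr(s/2<\tau_i\le s)\ge\frac s2e^{-3s/4}\ge s/3$. We can thus choose intervals $U_s\subset(s/2,s]$ with $\Pr(\tau_i\in U_s)=s/3$. They are disjoint. For $i\in J$, define
\[
g_i=\sum_s1_{\{\tau_i\in U_s\}}\,\frac as\,\varphi_{i,s}(Z^s).
\]
Order $J$ by decreasing $\tau_j$. If $\tau_i\in U_s$, then $\tau_j\le s$ for $j=i$ and for every later $j$. So, given $(\tau,Z')$, the kernel $g_i$ depends on none of these $Z_j$. With $\Lambda(g)=\ln\PP e^{g-\PP g}$, Lemma \ref{lem:seq} gives
\begin{equation}\label{eq:onemart}
\E\Big[\sum_{i\in J}D_ig_i\Bigm|A\Big]\le x+\E\Big[\sum_{i\in J}\Lambda(g_i)\Bigm|A\Big].
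\end{equation}
The kernel $\varphi_{i,s}$ does not depend on the $i$-th observation. Hence $\varphi_{i,s}(Z^s)$ is independent of $\tau_i$ given $Z$, and
\[
\E[D_ig_i\mid Z]=\sum_s\frac s3\cdot\frac as\,D_iS_s\varphi_{i,s}=\frac a3\,D_iS_tu_i .
\]
We bound $\Lambda$ by (\ref{eq:hoeff}) when $s=1/2$, and by (\ref{eq:mgf}) when $s<1/2$, noting that $a/s\le1$. The same independence gives
\[
\E[\Lambda(g_i)\mid Z]\le\frac16\cdot\frac{(2a)^2}8+\sum_{s<1/2}\frac s3\cdot\frac34\cdot\frac{a^2}{s^2}\,\E[F_{i,s}(Z^s)\mid Z].
\]
As $A$ is determined by $Z$, it follows that $\E[\Lambda(g_i)\mid A]\le\frac a3(\frac a4+\frac34\Sigma)$. Dividing (\ref{eq:onemart}) by $ra/3$, we get
\[
\E\Big[\frac1r\sum_{i\in J}D_iS_tu_i\Bigm|A\Big]\le\frac{3x}{ra}+\frac a4+\frac34\Sigma .
\]
It remains to average this bound over $J$, and that of step 2 over $T$.
\end{proof}

\noindent The second lemma bounds $\Sigma$ independently of the number of scales.

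\begin{lemma}[Mean deviation on an event]\label{lem:mean}
Suppose that $\mathcal H(d_1)$ holds. Let $1\le r\le\min(n_\Q,1/\gamma)$ be an integer, $0<a\le1/2$ and $\theta>0$. Then
\[
\E[\RCV-\Rn\mid A]\le b+\frac{3x}{ra}+a+6\sqrt{\frac{2x}r}+\frac x{m\theta}+2ra\gamma\,\frac{e^\theta-1-\theta}\theta+\frac{8r\delta+\delta'}{\Pr(A)}.
\]
Under $\mathcal H(d_\infty)$, the sum of the two terms containing $\theta$ can be replaced by $4a$.
\end{lemma}

\begin{proof}
Let $t$ be the power of $1/2$ with $a\le t<2a$, so that $t\le1/2$. Fix a block $J$ of size $r$. There are three steps.

\medskip\noindent\textbf{1. Stability passes to the smoothed kernels.}
Call a kernel $u$ \emph{regular} if $\|u(Z)-u(Z^{(j)})\|\preceq(\gamma,\delta)$ for all $j$. Each $\psi_{-T}$ is regular, and so is any average of regular kernels. If $u$ is regular, so is $\mathcal E_lu$. Indeed, its difference vanishes for $j=l$, and for $j\ne l$ it is a conditional expectation of the difference of $u$. By (\ref{eq:noise}), $u_i$ and $S_su_i$ are regular.

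Let $u$ be regular. Replacing the observations of a fixed set $B$ one at a time shows that $u$ moves by a distance $\preceq(|B|\gamma,|B|\delta)$. The set replaced in $Z^t$ is independent of $(Z,Z')$ and has mean size at most $rt$. Therefore
\begin{equation}\label{eq:Gamma}
\|u-S_tu\|\le\Gamma(u):=\E\big[\|u(Z)-u(Z^t)\|\bigm|Z\big]\preceq(rt\gamma,rt\delta).
\end{equation}
So Lemma \ref{lem:scales} applies with $v=2ra\gamma\le2a$ and $\eta=r\delta/2$. Under $\mathcal H(d_\infty)$, this step also holds for the supremum norm.

\medskip\noindent\textbf{2. The mean variances telescope.}
Fix $i\in J$, and write $u=u_i$ and $F_s=F_{i,s}$. For two kernels, let $\langle f,g\rangle=\mathcal E_J\PP(fg)$, which is a function of $(Z_j)_{j\notin J}$. Put
\[
E(s)=\langle u,u-S_su\rangle=\tfrac12\,\E\big[\PP(u(Z)-u(Z^s))^2\bigm|(Z_j)_{j\notin J}\big]\ge0 .
\]
Since $0\le u\le1$, we have $2E(t)\le\mathcal E_J\Gamma(u)$. By self-adjointness,
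\[
\mathcal E_JF_s=\langle u,(\mathrm{Id}-2S_s+S_{2s})u\rangle=2E(s)-E(2s).
\]
We sum over $s=t,2t,4t,\dots$ below $1/2$ and use (\ref{eq:Gamma}):
\begin{equation}\label{eq:tele}
\sum_s\frac as\,\mathcal E_JF_s=2a\sum_s\Big(\frac{E(s)}s-\frac{E(2s)}{2s}\Big)\le\frac at\,\mathcal E_J\Gamma(u)\preceq(ra\gamma,ra\delta).
\end{equation}

\medskip\noindent\textbf{3. The variances stay close to their means on $A$.}
The kernel $\varphi=u-S_su$ is the difference of two regular kernels, and $|\varphi|\le1$. Hence
\[
|F_s(Z)-F_s(Z^{(j)})|\le2\,\|\varphi(Z)-\varphi(Z^{(j)})\|\preceq(4\gamma,4\delta).
\]
The vector $Z^s$ has law $\PP^{\otimes n}$ and agrees with $Z$ outside $J$. Lemma \ref{lem:bd} of the appendix gives
\[
\E[F_s(Z^s)\mid A]\le\E[\mathcal E_JF_s\mid A]+4\gamma\sqrt{2rx}+4r\delta/\Pr(A).
\]
We multiply by $a/s$ and sum. Using $\sum_sa/s\le2$, (\ref{eq:tele}), (\ref{eq:prec}) and $r\gamma\le1$, we obtain
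\[
\Sigma\le ra\gamma+8\gamma\sqrt{2rx}+\frac{(a+8)r\delta}{\Pr(A)}\le a+8\sqrt{\frac{2x}r}+\frac{9r\delta}{\Pr(A)}.
\]
The result follows from Lemma \ref{lem:scales}, (\ref{eq:split}) and (\ref{eq:bias}), since $\frac34\cdot9+1\le8$.
\end{proof}

\noindent We can now prove the main theorem. Together with (\ref{eq:dict}), it gives (\ref{eq:intro}).

\begin{theorem}[Bennett inequality for cross-validation]\label{th:main}
Suppose that $\mathcal H(d_1)$ holds. Then, for every procedure $\Q$ with test size $m$ and every $\varepsilon>0$,
\begin{multline*}
\Pr\big(|\RCV-\Rn|\ge\varepsilon+b\big)\\
\le2\exp\Big(-\frac1{1000}\min\Big\{n_\Q\,\varepsilon^2,\ m\varepsilon\ln\Big(1+\frac\varepsilon{m\gamma}\Big)\Big\}\Big)+\frac{64n\delta+8\delta'}\varepsilon .
\end{multline*}
Under $\mathcal H(d_\infty)$, the second entry of the minimum can be replaced by $\varepsilon^2/\gamma$.
\end{theorem}

\begin{proof}
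The loss lies in $[0,1]$, so we may assume $\varepsilon\le1$ and $\gamma\le1$. Let $x$ be the minimum in the statement divided by $1000$, and let $r=\min(n_\Q,\lfloor1/\gamma\rfloor)$. In both cases the second entry is at most $\varepsilon^2/\gamma\le2\lfloor1/\gamma\rfloor\varepsilon^2$. Hence $x\le r\varepsilon^2/500$.

Let $A=\{\RCV-\Rn\ge\varepsilon+b\}$, and suppose that $\Pr(A)\ge e^{-x}$. We apply Lemma \ref{lem:mean} with
\[
a=\frac{12x}{r\varepsilon}\le0.024\,\varepsilon,\qquad\theta=\ln\Big(1+\frac\varepsilon{m\gamma}\Big).
\]
Then $3x/(ra)=\varepsilon/4$ and $6\sqrt{2x/r}\le0.38\,\varepsilon$. Under $\mathcal H(d_1)$, the two terms containing $\theta$ add up to at most
\[
\frac x{m\theta}+\frac{24x\gamma}\varepsilon\cdot\frac\varepsilon{m\gamma\theta}=\frac{25x}{m\theta}\le0.025\,\varepsilon .
\]
Under $\mathcal H(d_\infty)$, they are replaced by $4a\le0.096\,\varepsilon$. In either case
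\[
\varepsilon+b\le\E[\RCV-\Rn\mid A]\le b+\frac34\varepsilon+\frac{8n\delta+\delta'}{\Pr(A)}.
\]
We conclude that $\Pr(A)\le\max\{e^{-x},\,4(8n\delta+\delta')/\varepsilon\}$.
\end{proof}

\begin{remark}
Under weak stability, the remainder in \cite{C10} is multiplied by the number of splits, which is $\binom nm$ for leave-$m$-out. No such factor appears here.

The statement for $d_\infty$ is a by-product. For $\alpha=1$, $\lambda\ge1$, $p_n\le1/2$ and a symmetric procedure, its exponent has order $n\varepsilon^2/\lambda$, against $n\varepsilon^2/(\lambda m)^2$ in the second half of Cornec's theorem. For \emph{surely} uniformly stable algorithms, this exponent goes back to \cite{FV18}, and \cite{NN26a} has a better dependence on $\lambda$.
\end{remark}

\noindent When $\alpha<1$, the quantity $m\gamma$ in (\ref{eq:dict}) can be much larger than $b$. It is then better to use stability at every scale.

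\begin{theorem}[Exponent $\alpha<1$]\label{th:holder}
Suppose that the procedure is symmetric and that the algorithm is weakly stable for $d_1$ with $0<\alpha<1$. Put $b=\lambda(2p_n)^\alpha$, $C_\alpha=18/(1-2^{\alpha-1})$ and $\delta^*=\max_{1\le j\le\lceil N/2\rceil}\delta_{N,j/N}$. Then, for all $\varepsilon>0$,
\[
\Pr\big(|\RCV-\Rn|\ge\varepsilon+b\big)\le2\exp\Big(-\frac{np_n\varepsilon^2}{21(p_n+C_\alpha b+\varepsilon)}\Big)+\frac{84\delta^*+6\delta_{n,p_n}}\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $J=[n]$. A set $B$ of training observations can be replaced in at most two batches, each of size at most $\lceil N/2\rceil$. For each batch, we compare the old and the new sample with the sample from which the batch is deleted. So $\psi_{-T}$ moves by a distance $\preceq(4\lambda(2|B|/N)^\alpha,4\delta^*)$. The mean number of training observations replaced in $Z^s$ is at most $Ns$. By concavity,
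\[
\|\psi_{-T}-S_s\psi_{-T}\|\preceq(4\lambda(2s)^\alpha,4\delta^*).
\]
By averaging, the same relation holds for $\|u_i-S_su_i\|$. It then holds for $F_{i,s}(Z)$, which is smaller, and for $F_{i,s}(Z^s)$, which has the same law as $F_{i,s}(Z)$.

Let $t$ be the power of $1/2$ with $p_n/2<t\le p_n$. Choose
\[
\theta=\frac\varepsilon{p_n+C_\alpha b+\varepsilon},\qquad a=\theta t,\qquad x=\frac{m\varepsilon\theta}{21}.
\]
Let $A=\{\RCV-\Rn\ge\varepsilon+b\}$, and suppose that $\Pr(A)\ge e^{-x}$. Summing two geometric series gives
\[
\Sigma\le\frac{4\theta b}{1-2^{\alpha-1}}+\frac{8\delta^*}{\Pr(A)}.
\]
We apply Lemma \ref{lem:scales} with $r=n$, $v=4b$ and $\eta=4\delta^*$. Since $e^\theta-1-\theta\le\frac34\theta^2$,
\[
\E[W\mid A]\le\frac{7x}{m\theta}+\theta\Big(\frac{p_n}4+\frac{6b}{1-2^{\alpha-1}}\Big)+\frac{14\delta^*}{\Pr(A)}\le\frac{2\varepsilon}3+\frac{14\delta^*}{\Pr(A)}.
\]
By (\ref{eq:split}) and (\ref{eq:bias}), it follows that $\Pr(A)\le3(14\delta^*+\delta_{n,p_n})/\varepsilon$.
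\end{proof}

\noindent For fixed $\lambda$ and $\alpha$, and negligible remainders, the best test size now gives an accuracy of order $(x/n)^{\alpha/(1+\alpha)}$ at confidence $1-e^{-x}$. Inequality (\ref{eq:cornec}) gives $(x/n)^{\alpha/(1+2\alpha)}$.

\subsection{Lower bounds}

For $\beta>0$, let $\mathcal S(\beta)$ be the class of problems (a distribution, a loss in $[0,1]$ and an algorithm) in which deleting one observation from any sample moves the loss function by at most $\beta$ in $d_1$. Such problems satisfy $\mathcal H(d_1)$ with $\gamma=2\beta$, $b=m\beta$ and $\delta=\delta'=0$. They also satisfy Definition \ref{def:weak} with $\alpha=1$, $\lambda=n\beta/2$ and $\delta_{l,p}=0$ for $l\le n$. For a given procedure, put
\[
\Pi(\varepsilon)=\sup_{\mathcal S(\beta)}\Pr\big(|\RCV-\Rn|\ge\varepsilon\big).
\]

\begin{theorem}[The worst-case tail]\label{th:lower}
Consider any symmetric procedure with test size $m$.

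\noindent(a) If $\varepsilon\le\min(1,m\beta)$, then $\Pi(\varepsilon)=1$.

\noindent(b) If $2\max(m\beta,\sqrt\beta,n^{-1/2})\le\varepsilon\le1/8$, then
\[
e^{-120\,I}\le\Pi(\varepsilon)\le34\,e^{-I/8000},
\]
where
\[
I=\min\Big\{n\varepsilon^2,\ \nu\ln\frac{\varepsilon^2}{\nu\beta}\Big\},\qquad\nu=\max(1,m\varepsilon).
\]
\end{theorem}

\begin{proof}
For (a), let the loss after training on $l$ observations be the constant $\min(1,\beta(n-l)_+)$. Then $\Rn=0$ and $\RCV=\min(1,m\beta)$.

For (b), put $y=\varepsilon^2/(\nu\beta)=\min\{\varepsilon^2/\beta,\ \varepsilon/(m\beta)\}\ge2$.

\medskip\noindent\textbf{1. The upper bound.}
We have $b=m\beta\le\varepsilon/2$. If $m\varepsilon\ge1$, we apply Theorem \ref{th:main} at $\varepsilon/2$. The minimum there is $\min\{n\varepsilon^2/4,\frac\nu2\ln(1+y/4)\}$, which is at least $I/8$ because $(1+y/4)^4\ge y$.

If $m\varepsilon<1$, a second moment argument of the usual kind suffices (compare \cite{KLVV13,BBJM20}). The function $\bar\psi=\E\,\psi_{-T}(Z)$ is deterministic and does not depend on $T$. Write
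\[
W=\frac1n\sum_iD_i\bar\psi+\frac1n\sum_ih_i,\qquad h_i=D_i(u_i-\bar\psi).
\]
We have $\mathcal E_ih_i=0$ and $\E[h_i\mid Z_i]=0$. So the orthogonal Hoeffding decomposition $h_i=\sum_Bh_{i,B}$ (see \cite[Section 8.3]{OD14}) involves only sets $B\ni i$ with $|B|\ge2$. By the Cauchy--Schwarz inequality and $|B|\le2(|B|-1)$,
\[
\E\Big(\sum_ih_i\Big)^2\le2\sum_{i,B}(|B|-1)\,\E h_{i,B}^2=\sum_{i\ne j}\E\big(h_i(Z)-h_i(Z^{(j)})\big)^2 .
\]
Each term on the right is at most $\E\,\PP(u_i(Z)-u_i(Z^{(j)}))^2\le2\beta$. The inequalities of Hoeffding and Chebyshev now give
\[
\Pr(|W|\ge\varepsilon/2)\le2e^{-n\varepsilon^2/8}+32/y\le34\,e^{-I/8}.
\]

\medskip\noindent\textbf{2. A constant algorithm.}
Take a fixed classifier with risk $1/2$. Then $n\RCV$ is binomial with parameters $n$ and $1/2$, and (\ref{eq:KY}) gives $\Pi(\varepsilon)\ge e^{-18n\varepsilon^2}$. It remains to show that $\Pi(\varepsilon)\ge y^{-120\nu}$.

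\medskip\noindent\textbf{3. A checksum algorithm.}
The construction extends the parity example of \cite{KR99}. Put
\[
M=\lceil\nu/\varepsilon\rceil,\qquad G=\lceil4y/\varepsilon\rceil,\qquad q=\lceil7M\varepsilon\rceil .
\]
Then $M\ge m$, $1\le M\varepsilon\le2\nu$, and
\[
q\le8M\varepsilon\le\min(M,16\nu),\qquad4/\varepsilon\le G\le5y/\varepsilon,\qquad MG\ge4/\beta .
\]
Let $X=(c,\ell)$ be uniform on $[M]\times\mathbb Z/G\mathbb Z$, and call $c$ its colour. Let $Y=0$, with the misclassification loss. The algorithm predicts $1$ at $(c,\ell)$ if and only if
\[
\ell+\sum_{j\text{ in the training set},\ c_j=c}\ell_j=0\pmod G .
\]
Its risk is always $1/G$. Deleting an observation changes the prediction at no more than two of the $MG$ points. So the problem belongs to $\mathcal S(\beta)$.

Let $\sigma_c$ be the sum modulo $G$ of the $\ell_j$ of colour $c$ in the whole sample. If the colour is absent, let $\sigma_c$ be an independent uniform variable. The $\sigma_c$ are independent and uniform, and the vector $\sigma$ is independent of the colours. The probability that at least $q$ of them vanish is at least
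\[
\binom MqG^{-q}\Big(1-\frac1G\Big)^M\ge\Big(\frac M{qG}\Big)^qe^{-2M/G}\ge(40y)^{-16\nu}e^{-\nu}.
\]
Condition on such a value of $\sigma$. Choose a set $\mathcal C$ of $q$ colours with $\sigma_c=0$, and put $\pi=q/M\ge7\varepsilon$. A test observation is misclassified if its colour lies in $\mathcal C$ and occurs only once in the test set. Hence
\[
\RCV\ge V:=\E_T\frac1m\sum_{i\in T}1\{c_i\in\mathcal C,\ c_j\ne c_i\text{ for all }j\in T\setminus\{i\}\}.
\]
We have $\E[V\mid\sigma]=\pi(1-1/M)^{m-1}\ge\pi/e$. By symmetry of the procedure, $V\le\frac1n\sum_i1\{c_i\in\mathcal C\}$. Since $n\pi\ge1$, this gives $\E[V^2\mid\sigma]\le\pi^2+\pi/n\le2\pi^2$. By the Paley--Zygmund inequality, with conditional probability at least $1/(8e^2)\ge1/60$,
\[
\RCV-\Rn\ge\frac{7\varepsilon}{2e}-\frac\varepsilon4\ge\varepsilon .
\]
Thus $\Pi(\varepsilon)\ge\frac1{60}(40y)^{-16\nu}e^{-\nu}\ge(40y)^{-18\nu}$. This is at least $y^{-120\nu}$, because $40y\le y^{6.5}$ for $y\ge2$.
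\end{proof}

\begin{remark}\label{rem:de}
Theorem \ref{th:main} is false for the distance $d_e$. Take the checksum algorithm with $M=m$ and $G=2$. Its risk is always $1/2$, so it is perfectly stable for $d_e$. If a test observation shares its colour with another one, its loss has mean $1/2$ given $\sigma$ and the colours. Therefore
\[
\E[\RCV-\Rn\mid\sigma]=\Big(1-\frac1m\Big)^{m-1}\frac1m\sum_c\Big(1_{\{\sigma_c=0\}}-\frac12\Big).
\]
It follows that $\E(\RCV-\Rn)^2\ge1/(4e^2m)$, whereas the theorem would give $O(1/n)$ for symmetric procedures. For $k$-fold cross-validation, examples with a mean squared error of this order appear in \cite{NUW25}.
\end{remark}

\subsection{Results for the choice of the test size}

\begin{corollary}[Splitting rule]\label{cor:rule}
Suppose that the algorithm is weakly stable for $d_1$ with $\alpha=1$ and $\lambda\ge1$. Let $x\ge1$ satisfy $65\sqrt{\lambda x/n}\le1$. Use the test size
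\[
m^\star=\big\lceil\sqrt{nx/\lambda}\,\big\rceil
\]
with any procedure such that $n_\Q\ge n/8$, for instance $\lfloor n/m^\star\rfloor$ disjoint folds. Then
\[
\Pr\Big(|\RCV-\Rn|\ge65\sqrt{\frac{\lambda x}n}\Big)\le2e^{-x}+2\sqrt n\,(2n\delta_{N,1/N}+\delta_{n,p_n}).
\]
\end{corollary}

\begin{proof}
Put $\zeta=\sqrt{\lambda x/n}\in[n^{-1/2},1/65]$. Then $m^\star\le n/65+1\le n/2$, so we may take $\gamma=8\lambda/n<1$. The integer $r=\lfloor1/\gamma\rfloor$ lies between $n/(16\lambda)$ and $n/8$. Hence $\sqrt{x/r}\le4\zeta$. Moreover $x/m^\star\le\zeta$ and $b=2\lambda m^\star/n\le3\zeta$.

Suppose that $A=\{\RCV-\Rn\ge65\zeta\}$ has probability at least $e^{-x}$. Lemma \ref{lem:mean} with $a=\sqrt{3x/r}\le1/2$ and $\theta=1$ gives
\[
65\zeta\le b+15\sqrt{\frac xr}+\frac x{m^\star}+\frac{8r\delta+\delta'}{\Pr(A)}\le64\zeta+\frac{2n\delta_{N,1/N}+\delta_{n,p_n}}{\Pr(A)}.
\]
The result follows since $1/\zeta\le\sqrt n$.
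\end{proof}

\noindent Both the accuracy and the test size are of the right order. Recall that $\beta$ corresponds to $2\lambda/n$.

\begin{corollary}[Necessity of the rule]\label{cor:nec}
Let $\beta\ge1/n$, $K,x>0$ and $\varepsilon=K\sqrt{\beta x}\in[\sqrt\beta,1/16]$. Suppose that a symmetric procedure with test size $m$ satisfies $\Pi(\varepsilon)\le e^{-x}$. Then $K\ge1/22$. If moreover $x>(240K)^2$, then
\[
\frac1{2\cdot240^2K^3}\sqrt{\frac x\beta}\le m\le K\sqrt{\frac x\beta}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{th:lower}(a) gives $m\beta<\varepsilon$, which is the upper bound on $m$. Part (b) then applies at $2\varepsilon$. Since $\Pi(2\varepsilon)\le e^{-x}$, it yields
\[
x\le120\,\nu\ln(4K^2x/\nu),\qquad\nu=\max(1,2m\varepsilon).
\]
From $\ln y\le y$ we get $480K^2\ge1$. From $\ln y\le\sqrt y$ we get $\nu\ge x/(240K)^2$. If $x>(240K)^2$, this forces $\nu=2m\varepsilon$ and gives the lower bound on $m$.
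\end{proof}

\noindent The results can be summarized as follows.
\begin{itemize}
\item Under stability for $d_1$, cross-validation with a suitable test size has the accuracy of an independent test sample of order $n/\lambda$ observations, even at high confidence.
\item Test sets that are too large lose through their bias, and test sets that are too small lose through their tails. The worst-case tail of leave-one-out is polynomial.
\item The two effects balance at about $\sqrt{\lambda n/x}$ folds. For the mean squared error, the scale $\sqrt n$ appears in \cite{ZRM26} as the least sufficient number of folds. At high confidence, the number of folds is also bounded from above.
\item Stability for $d_e$ is not enough for such a gain over a single test set.
\end{itemize}

\section{Appendices}

\subsection{Inequalities}

For a bounded function $g$ on $\mathcal Z$, let $\Lambda(g)=\ln\PP e^{g-\PP g}\le\PP(e^g-1-g)$. The function $(e^y-1-y)/y^2$ is increasing. So, for $|f|\le1$ and $\theta>0$,
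\begin{equation}\label{eq:mgf}
\Lambda(\theta f)\le(e^\theta-1-\theta)\,\PP f^2,\qquad\text{with }e^\theta-1-\theta\le\tfrac34\theta^2\text{ if }\theta\le1 .
\end{equation}
Hoeffding's lemma states that, if $f$ has values in an interval of length $c$,
\begin{equation}\label{eq:hoeff}
\Lambda(\theta f)\le\theta^2c^2/8 .
\end{equation}
If $B$ is binomial with parameters $n$ and $1/2$, the reverse Chernoff bound of \cite{KY15} states that
\begin{equation}\label{eq:KY}
\Pr(B/n\ge1/2+\varepsilon)\ge e^{-18n\varepsilon^2}\qquad\text{if }0<\varepsilon\le1/4\text{ and }2n\varepsilon^2\ge3 .
\end{equation}
In the rest of this section, $A$ is any event with $\Pr(A)\ge e^{-x}$. By Jensen's inequality, every bounded variable $V$ satisfies
\begin{equation}\label{eq:jensen}
\E[V\mid A]\le\ln\E[e^V\mid A]\le x+\ln\E e^V .
\end{equation}

\begin{lemma}[Sequential testing]\label{lem:seq}
Let $J\subset[n]$ be given a total order. For $i\in J$, let $g_i$ be a kernel that depends neither on $Z_i$ nor on any $Z_j$ with $j\in J$ later than $i$. Then
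\[
\E\Big[\sum_{i\in J}D_ig_i\Bigm|A\Big]\le x+\E\Big[\sum_{i\in J}\Lambda(g_i)\Bigm|A\Big].
\]
The order and the kernels may depend on auxiliary variables independent of $Z$, provided that the kernels remain uniformly bounded.
\end{lemma}

\begin{proof}
Let $V=\sum_{i\in J}(D_ig_i-\Lambda(g_i))$. Fix the auxiliary variables, and integrate $e^V$ in the $Z_i$, $i\in J$, from the last to the first. Each factor integrates to $1$. So $\E e^V=1$, and (\ref{eq:jensen}) applies.
\end{proof}

\noindent The last lemma is a variant of Kutin's extension \cite{K02} of the bounded differences inequality.

\begin{lemma}[Differences bounded with high probability]\label{lem:bd}
Let $F:\mathcal Z^n\to\mathbb R$ be bounded and let $|J|=r$. Suppose that $|F(Z)-F(Z^{(j)})|\preceq(c,\eta)$ for all $j\in J$. Then every vector $\xi$ with law $\PP^{\otimes n}$ satisfies
\[
\E[(F-\mathcal E_JF)(\xi)\mid A]\le c\sqrt{2rx}+r\eta/\Pr(A).
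\]
\end{lemma}

\begin{proof}
We may take $J=[r]$. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$ and $Z_{r+1},\dots,Z_n$, and let $\Delta_j=F(Z)-F(Z^{(j)})$. Then
\[
F-\mathcal E_JF=\sum_{j\le r}\E[\Delta_j\mid\mathcal F_j].
\]
Let $\bar\Delta_j$ be $\Delta_j$ truncated to $[-c,c]$. Exchanging $Z_j$ and $Z_j'$ changes its sign, so $\E[\bar\Delta_j\mid\mathcal F_{j-1}]=0$. Thus $F_1(Z)=\sum_{j\le r}\E[\bar\Delta_j\mid\mathcal F_j]$ is a sum of martingale differences in $[-c,c]$. By Hoeffding's lemma, $\ln\E e^{\theta F_1(Z)}\le r\theta^2c^2/2$. The remainder $F_2=F-\mathcal E_JF-F_1$ satisfies
\[
\E|F_2(Z)|\le\sum_{j\le r}\E(|\Delta_j|-c)_+\le r\eta .
\]
Both bounds hold with $\xi$ in place of $Z$. By (\ref{eq:jensen}), the conditional mean in the statement is at most $x/\theta+r\theta c^2/2+r\eta/\Pr(A)$ for every $\theta>0$. Minimizing over $\theta$ ends the proof.
\end{proof}

\end{document}
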